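# Below the Sampling Error: Tight Bounds for Answering Range Aggregate Queries with Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Range aggregate queries (RAQs) can be answered approximately by a neural network that maps each query to its answer. The DQD bound of Zeighami, Shahabi and Sharan guarantees error $\varepsilon n$ on $n$ i.i.d. records with $d$ attributes using a network of size $\tilde O(\varepsilon^{-2d})$, and only for $\varepsilon$ above $n^{-1/2}$. We remove this barrier and determine the required size for every fixed $d\ge2$ and every data distribution with a continuous density. Up to constant factors in size and error, it is the size needed for the distribution plus $m\log^a m$ bits, capped at $n\log n$. Here $m=2+1/(n\varepsilon^2)$, and $a$ is $2d-2$ for average error and $2d-1$ for worst-case error. The upper bound is an explicit ReLU network, and the lower bound on the second term holds for any kind of model.

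## 1 Introduction

Range aggregate queries (RAQs) ask for the number of records in an axis-parallel box, or for the total of one attribute over those records. For example, a table of location reports may be queried for the number of visits to a neighborhood. When small errors are acceptable, the table can be replaced by a neural network that reads the box and outputs the answer. We ask how large this network must be.

Zeighami, Shahabi and Sharan [1] addressed this question with their *Data distribution and Query Dependent* (DQD) bound. Suppose that $n$ records with $d$ attributes are sampled i.i.d., and that the normalized expected answer is $\rho$-Lipschitz in the query. For fixed $d$, their theorem gives a network with space and query time $\tilde O((\rho/\varepsilon_1)^{2d})$ and 1-norm error $(\varepsilon_1+\varepsilon_2)n$. It fails with probability $O(\varepsilon_2^{-2d}e^{-\Omega(n\varepsilon_2^2)})$.

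That network learns the expected answers. Their difference from the observed answers, the *sampling error*, stays in the output. The bound therefore says nothing about errors below $\sqrt n$ records. Later work passes this barrier for one attribute [3]. With more attributes one can use a worst-case synopsis of size $\tilde\Theta(1/\varepsilon)$ [5, 6], but its guarantee does not improve on simple distributions.

In this paper the network also learns the sampling error, and we find the exact order of the cost of doing so. Our contributions are:

- We give a DQD bound with matching upper and lower sides. It applies to each distribution separately, in both the 1-norm and the $\infty$-norm, down to a constant number of records of error.
- We construct a network of $O(m\log^a m+\log n)$ bits that corrects the sampling error, where $m=2+1/(n\varepsilon^2)$.
- We prove that no model can do with fewer than $\Omega(\min\{m\log^a m,\ n\log n\})$ bits, even if it knows the distribution.
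- In the setting of [1], we reduce $\tilde O(\varepsilon^{-2d})$ to the optimal $O(\varepsilon^{-1}\log^{d-1/2}(1/\varepsilon)+\log n)$, with no Lipschitz assumption and no sampling error.

Sec. 2 defines the problem, Sec. 3 presents the bound, Sec. 4 discusses related work and Sec. 5 concludes. Full proofs are in Appendix A.

## 2 Problem Definition

**Problem Setting.** A database $D$ consists of $n$ i.i.d. records from a distribution $\chi$ on $[0,1)^d$, where $d\ge2$ is fixed. (Our $d$ is the $\bar d$ of [1].) A query is a pair $\mathbf q=(\mathbf c,\mathbf r)$ in $\mathcal Q=\{(\mathbf c,\mathbf r)\in[0,1]^{2d}:c_i+r_i\le1\ \forall i\}$. The *query function* is
$$f_D(\mathbf q)=\sum_{p\in D}w(p)\,\mathbf 1[\mathbf c\le p<\mathbf c+\mathbf r].$$
Here $w\equiv1$ for `COUNT` and $w(p)=p_d$ for `SUM`. All results hold for both.

**Neural Networks to Answer RAQs.** A network is a directed acyclic graph of ReLU units with a linear output unit and dyadic rational parameters. Edges may skip layers. Its *space* $\Sigma$ is the number of bits needed to write down $n$, the edges with their endpoints and weights, and the biases. Its *query time* $\tau$ is the number of edges.

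Distinct edges have distinct descriptions, so $\tau=O(\Sigma/\log\Sigma)$. Every space bound below is thus also a time bound. At most $2^{S+1}$ networks have space at most $S$, and $\Sigma(\hat f\pm\hat h)=O(\Sigma(\hat f)+\Sigma(\hat h))$.

**Problem Statement.** Let $\|\cdot\|$ be either the 1-norm or the $\infty$-norm on $\mathcal Q$. Write $\Sigma^*(f,\varepsilon)$ for the least space of a network $\hat f$ with $\|\hat f-f\|\le\varepsilon n$. The problem is to determine $\Sigma^*(f_D,\varepsilon)$.

**Notation.** Throughout,
$$a=2d-2\ \text{ for the 1-norm},\qquad a=2d-1\ \text{ for the $\infty$-norm}.$$
Inequalities between vectors are coordinatewise, $|\cdot|$ is the Euclidean norm of a vector, and $\log$ has base 2. Constants $c,C$ may change between occurrences and may always depend on $d$.

## 3 Tight DQD Bound for Neural Networks Answering RAQs

Sec. 3.1 states the bound and its implications. Sec. 3.2 derives it from an upper and a lower bound on the cost of the sampling error. Sec. 3.3 covers other query functions and models.

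### 3.1 Bound Statement

#### 3.1.1 Incorporating Data Distribution

As in [1], the *distribution query function* is $f_\chi=\mathbb E f_D$. We measure the difficulty of $\chi$ by $\Sigma^*(f_\chi,\cdot)$. Call $\chi$ *regular* if

1. each of its one-dimensional marginals has density at most $\rho$, for some $\rho\ge1$; and
2. it dominates a positive multiple of the uniform distribution on some box with nonempty interior.

Condition 1 follows from the Lipschitz assumption of [1] for `COUNT`, by comparing a thin slab with an empty one. Condition 2 is used only for the lower bound. Every distribution with a continuous density on the closed cube is regular.

#### 3.1.2 Theorem Statement

**Theorem 3.1 (Tight DQD Bound).** *Let $\chi$ be regular and $\delta\in(0,1)$. There are $c,C,n_0>0$, depending only on $\chi$ and $\delta$, with the following property. Let $n\ge n_0$ and $C/n\le\varepsilon\le1$, and put*
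$$m=2+\frac1{n\varepsilon^2},\qquad R=m\log^a m .$$
*Then, with probability at least $1-\delta$,*
$$c\,\min\{\Sigma^*(f_\chi,2\varepsilon)+R,\ n\log n\}\ \le\ \Sigma^*(f_D,\varepsilon)\ \le\ C\,\min\{\Sigma^*(f_\chi,\varepsilon/2)+R,\ n\log n\}.$$

**No Error Floor.** Errors below $\sqrt n$ records are achievable. Dividing the error by a factor $z$ in this range multiplies $R$ by about $z^2$, until it is as cheap to store the records themselves.

**The Effect of Data Size.** It was observed in [1] that larger databases can need smaller networks. Theorem 3.1 gives the rate. For fixed $\varepsilon$, the quantity $\min\{R,n\log n\}$ grows until $n\asymp\varepsilon^{-1}\log^{(a-1)/2}(1/\varepsilon)$. It then falls like $1/n$, up to logarithms, until $n\asymp\varepsilon^{-2}$.

**Arbitrary Databases.** The next corollary directly replaces the main theorem of [1].

**Corollary 3.2.** *For every database $D$ of $n$ records and every $\varepsilon\le1/2$, some network has 1-norm error at most $\varepsilon n$, space $O(\varepsilon^{-1}\log^{d-1/2}(1/\varepsilon)+\log n)$ and query time $O(\varepsilon^{-1}\log^{d-3/2}(1/\varepsilon))$. For all small $\varepsilon$, some databases require space $\Omega(\varepsilon^{-1}\log^{d-1/2}(1/\varepsilon))$.*

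#### 3.1.3 Impact of Distribution

**Example 3.3.** Let $\chi$ have a density that is analytic near the cube, such as a uniform distribution or a truncated Gaussian mixture. Then $f_\chi/n$ is uniformly within $\varepsilon$ of a polynomial of degree $O(\log(1/\varepsilon))$. The multiplication networks of [15] give $\Sigma^*(f_\chi,\varepsilon)=\log^{O(1)}n$ for $\varepsilon\ge1/n$. Consider an error of $n^{1/4}$ records. The bound of [1] does not apply, and worst-case synopses use $\tilde\Theta(n^{3/4})$ bits. By Theorem 3.1 the right size is $\Theta(\sqrt n\log^a n)$.

### 3.2 Bound Proof

#### 3.2.1 Analysis Framework

We write $f_D=f_\chi+(f_D-f_\chi)$ and build a *corrector*, a network for the second term. It works in both directions. Adding it to a network for $f_\chi$ gives a network for $f_D$, and subtracting it from a network for $f_D$ gives one for $f_\chi$. The second direction puts $\Sigma^*(f_\chi,2\varepsilon)$ into the lower bound.

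#### 3.2.2 Learning the Sampling Error

**Theorem 3.4.** *Let $\chi$ have marginal densities at most $\rho$. For $\varepsilon,\delta\in(0,1]$ put*
$$t=\ln(8/\delta),\qquad m_t=2+\frac t{n\varepsilon^2},\qquad L=\log(\rho m_t).$$
*There is $\varkappa$, depending only on $d$, for which the following holds. Suppose $\varepsilon n\ge\varkappa t$ in the 1-norm, or $\varepsilon n\ge\varkappa(t+L)$ in the $\infty$-norm. Then, with probability at least $1-\delta$, some network $\hat h$ satisfies*
$$\|\hat h-(f_D-f_\chi)\|\le\varepsilon n,\qquad \Sigma(\hat h)\le\varkappa\,(m_tL^a+\log n).$$

The construction splits a query into about $L^{d-1}$ disjoint pieces, each an interval in its own ordering of the cube. Each ordering is cut into cells of small probability, and the sampling error is stored in $O(1)$ bits per cell. Cells are formed from those of a neighboring ordering, so locating them also costs $O(1)$ bits per cell. Sec. A.1 gives the proof.

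For very small errors we store the records.

**Lemma 3.5.** *Let $\chi$ have marginal densities at most $\rho$. With probability at least $1-\delta$, some network of space $O(n\log(2\rho n/\delta))$ is uniformly within $2^d(d+1)$ of $f_D$.*

*Proof.* Let $b=\lceil\log(d\rho n^2/\delta)\rceil$. With probability at least $1-\delta$, no two records share their first $b$ binary digits in any coordinate. Let $\tilde p$ be $p$ truncated to $b$ digits, and put $u_i(x)=\min\{1,(2^b(x_i-\tilde p_i))_+\}$. The unit $(\sum_iu_i(x)-d+1)_+$ lies in $[0,1]$. It equals $\mathbf 1[p<x]$ unless some $x_i$ shares its first $b$ digits with $p_i$, which happens for at most $d$ records. Summing these units with weights $w(\tilde p)$ computes $\sum_pw(p)\mathbf 1[p<x]$ to within $d+1$. Now use inclusion–exclusion over the $2^d$ corners of the query. ∎

#### 3.2.3 Bounding Space from Below

**Theorem 3.6.** *Let $\chi$ be regular and $\delta\in(0,1)$. There are $c,m_0,n_0>0$ such that the following holds when $n\ge n_0$ and $m\ge m_0$. Let $\mathcal N$ be any set of at most $2^{c\min\{R,\,n\log n\}}$ integrable functions, chosen before $D$ is sampled. With probability at least $1-\delta$, every $g\in\mathcal N$ has $\|g-f_D\|>\varepsilon n$.*

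The proof reveals the first attribute of all records one binary digit at a time. A small model has little information about most digits, so it makes a fresh error at most of the $\Theta(\log m)$ scales. For a random query these errors add in squares. For the $\infty$-norm we steer a set of queries so that the errors add linearly, while keeping the queries evenly spread. Sec. A.2 gives the proof.

#### 3.2.4 Completing the Proof

*Proof of Theorem 3.1.* Apply the three results above with failure probability $\delta/3$ each. Lemma 3.5 gives $\Sigma^*(f_D,\varepsilon)\le Cn\log n$. Theorem 3.6, applied to all networks of small space, gives
$$\Sigma^*(f_D,\varepsilon)\ge c\min\{R,n\log n\}.\tag{1}$$
For $m<m_0$, (1) holds because $\Sigma\ge\log n$. These two bounds prove the theorem if $R=\Omega(n\log n)$.

Suppose the hypothesis of Theorem 3.4 fails for error $\varepsilon/2$. Then we are in the $\infty$-norm and $\varepsilon n=O(\log n)$. So $R=\Omega(n\log^{a-2}n)=\Omega(n\log n)$, a case already settled.

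We may therefore assume that $R\le n\log n$ and that there is a corrector of space $O(R+\log n)$ and error $\varepsilon n/2$. Adding it to an optimal network for $f_\chi$ proves the upper bound. Subtracting it from an optimal network for $f_D$ gives
$$\Sigma^*(f_\chi,2\varepsilon)+R\le C\,(\Sigma^*(f_D,\varepsilon)+R)\le C'\,\Sigma^*(f_D,\varepsilon),$$
where the last step is (1). ∎

*Proof of Corollary 3.2.* Put $\Lambda=\log(1/\varepsilon)$ and take a grid whose side is a small constant times $\varepsilon$. Define $\chi$ by picking a random record of $D$ and moving it uniformly within its grid cell. Then $\rho=O(1/\varepsilon)$. A record's contribution changes by more than the grid side only if a query boundary meets its cell. So $\|f_\chi-f_D\|_1\le\varepsilon n/3$ for a small enough constant.

Sample a database $D'$ of $n'$ records from $\chi$, where $n'$ is a power of two near $C\varepsilon^{-1}\Lambda^{d-3/2}$ and $C$ is large. With positive probability, Lemma 3.5 and Theorem 3.4 both give networks for $D'$ with error at most $\varepsilon n'/3$. Their difference, multiplied by $n/n'$, is within $2\varepsilon n/3$ of $f_\chi$. Apart from this one scale factor, its space is
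$$O\Big(n'\Lambda+\Big(2+\frac1{n'\varepsilon^2}\Big)\Lambda^{2d-2}\Big)=O(\varepsilon^{-1}\Lambda^{d-1/2}),$$
which also gives the time bound. For the lower bound, apply Theorem 3.6 to $n'$ uniform records. ∎

### 3.3 Other Query Functions and Model Choices

The $\infty$-norm bound also serves `AVG`. Suppose `SUM` and `COUNT` are known to within $\varepsilon n$, and a query matches at least $\xi n$ records, where $\xi>\varepsilon$. Then the quotient of the two estimates is within $2\varepsilon/(\xi-\varepsilon)$ of the average.

Theorem 3.6 uses only the number of possible models. It therefore applies equally to histograms, samples and sketches, and to networks whose architecture is stored for free.

## 4 Related Work

**Answering RAQs.** The closest work is [1], from which we take the split into distribution and sampling terms. Zeighami and Shahabi [2] bound model size over all databases. For constant absolute 1-norm error, under a slightly different query distribution, they leave a gap of order $\sqrt n$. For one attribute and absolute error $\Delta$, space of about $n/\Delta^2$ was known to suffice under distributional assumptions [3, 4]. For several attributes, the guarantee in [3] requires $\Delta=\Omega(\sqrt n)$.

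Worst-case space is known exactly in the plane [5], and discrepancy gives synopses of size $\tilde O(1/\varepsilon)$ in every fixed dimension [6]. The number of bits in Corollary 3.2 can also be derived, without a network, from entropy estimates for distribution functions and duality [7, 8, 9]. Our main claim is Theorem 3.1.

**Small Balls and Discrepancy.** If $n\to\infty$ with $m$ fixed, the normalized sampling error becomes Gaussian. Our exponents agree with the small ball exponents of the Brownian sheet. The exponent $2d-2$ in $L_2$ is classical. The exponent $2d-1$ in the uniform norm is due to Talagrand [10] for $d=2$. In general it is due to Dunker et al. [9] on one side and to Bilyk, Neumayer and Ullrich [11] on the other.

Wei [12], Wengiel [13] and Lei [14] recently settled the discrepancy of boxes. Those results concern colorings of $n$ points, which carry $n$ bits. Theorem 3.6 concerns the positions of the points, and covers every budget up to order $n\log n$. We do not use these theorems, but we share ideas with their proofs:

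- Revealing one coordinate digit by digit appears in [12].
- The Gram matrix estimate and the split into coarse and fine dyadic parts have counterparts in [14].
- Our steering of queries is a form of Riesz product, used in discrepancy theory since Halász; see [13].

**Neural Network Approximation.** The corrector combines range trees, fractional cascading [17], the ordering of the wavelet matrix [18] and Lupanov's local coding of functions by circuits [19]. Taking a median of shifted copies to repair digit extraction comes from [16].

## 5 Conclusion

The smallest network for RAQs on a sampled database pays once for the distribution and once for the sample. We determined the second cost up to a constant factor, at all error levels down to a constant number of records. Several questions remain. Our constants depend on $d$, and we do not treat $d=1$ or growing $d$. Our networks are constructed directly, and we do not show that gradient descent finds equally small ones.

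## References

1. S. Zeighami, C. Shahabi, V. Sharan. NeuroSketch: Fast and approximate evaluation of range aggregate queries with neural networks. arXiv:2211.10832.
2. S. Zeighami, C. Shahabi. Towards establishing guaranteed error for learned database operations. arXiv:2411.06243.
3. S. Zeighami, C. Shahabi. Theoretical analysis of learned database operations under distribution shift through distribution learnability. ICML, 2024.
4. P. Ferragina, F. Lillo, G. Vinciguerra. Why are learned indexes so effective? ICML, 2020.
5. Z. Wei, K. Yi. Tight space bounds for two-dimensional approximate range counting. ACM Trans. Algorithms, 2018.
6. A. Nikolov. Tighter bounds for the discrepancy of boxes and polytopes. Mathematika, 2017.
7. R. Blei, F. Gao, W. Li. Metric entropy of high dimensional distributions. Proc. AMS, 2007.
8. S. Artstein, V. Milman, S. Szarek. Duality of metric entropy. Ann. Math., 2004.
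9. T. Dunker, W. Linde, T. Kühn, M. Lifshits. Metric entropy of integration operators and small ball probabilities for the Brownian sheet. J. Approx. Theory, 1999.
10. M. Talagrand. The small ball problem for the Brownian sheet. Ann. Probab., 1994.
11. D. Bilyk, S. Neumayer, T. Ullrich. The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$. arXiv:2611.09495.
12. Z. Wei. Tight bounds for Tusnády's problem in the plane. arXiv:2610.08130.
13. N. Wengiel. Resolving Tusnády's problem. arXiv:2611.06998.
14. Y. Lei. Tusnády's problem and online two-sample thinning. arXiv:2611.08455.
15. D. Yarotsky. Error bounds for approximations with deep ReLU networks. Neural Networks, 2017.
16. J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. SIAM J. Math. Anal., 2021.
17. B. Chazelle, L. Guibas. Fractional cascading. Algorithmica, 1986.
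18. F. Claude, G. Navarro. The wavelet matrix. SPIRE, 2012.
19. O. Lupanov. A method of circuit synthesis. Izv. VUZ Radiofizika, 1958. See also his principle of local coding, Problemy Kibernetiki, 1965.
20. S. Boucheron, G. Lugosi, P. Massart. Concentration Inequalities. Oxford, 2013.
21. E. Giné, A. Guillou. On consistency of kernel density estimators for randomly censored data. Ann. Inst. H. Poincaré, 2001.
22. M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. Electron. Commun. Probab., 2013.
23. D. Burkholder. Distribution function inequalities for martingales. Ann. Probab., 1973.

## A Proofs

Besides the inequalities of Hoeffding, McDiarmid, Pinsker and Weyl, we use the following results.

- **(F1)** [19] Every Boolean function of $u$ bits has a circuit of $O(2^u/u)$ fan-in-two gates.
- **(F2)** [20] If $|\varphi|\le1$, $\mathbb E\varphi^2\le v$ and $u\ge2$, then $|\sum_{p\in D}(\varphi(p)-\mathbb E\varphi)|\le C(\sqrt{nvu}+u)$, both in $L_u$ and with probability $1-e^{-u}$.
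- **(F3)** [20, 21] With probability $1-e^{-t}$, the bound in (F2) with $u=t+\log(2/v)$ holds simultaneously for all $\varphi=w\cdot(\mathbf 1_B-\mathbf 1_{B'})$ with $B,B'$ boxes and $\mathbb E\varphi^2\le v\le1$. This is Talagrand's inequality for a class of VC type.
- **(F4)** [22] If $\xi$ is a uniform sign vector and $\Pi$ an orthogonal projection of rank $r$, then $\mathbb P(|\Pi\xi-y|<\sqrt r/2)\le2e^{-cr}$ for every $y$.
- **(F5)** [23] If a martingale is bounded by $\Delta$ in $L_1$ and has differences $d_j$, then $\mathbb P(\sum_jd_j^2>\lambda^2)\le3\Delta/\lambda$.

### A.1 Proof of Theorem 3.4

We need one lemma about circuits, proved in Sec. A.3.

**Lemma A.1 (Lookup).** *Let $z_0,\dots,z_r$ be integers with $r+|z_0|+\sum_i|z_{i+1}-z_i|\le V$, where $V\ge2$. Then $i\mapsto z_i$ is computed in binary by a circuit of $O(V/\log V)$ gates.*

Write $B(x)=\prod_i[0,x_i)$ and
$$Z(B)=\sum_{p\in D}w(p)\mathbf 1_B(p)-n\int_Bw\,d\chi .$$
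Then $(f_D-f_\chi)(\mathbf q)$ is a signed sum of $Z(B(x))$ over the $2^d$ corners $x$ of the query. For a large constant $C_1$, put
$$K=\lceil C_1m_tL^{a-d+1}\rceil,\qquad b=\lceil\log(\rho K)\rceil .$$
Let $\eta$ be a power of two within a factor 2 of $\sqrt{tn/K}$. Note that $b=O(K)$ and $b=O(L\log C_1)$.

**Cells.** A *shape* is a vector $\mathbf j\in\{0,\dots,b\}^{d-1}$. The *parent* of $\mathbf j\ne0$ is obtained by decreasing its last nonzero entry, say $j_i$, by one. The *key* of a point $p$ for shape $0$ is the string of the first $b$ digits of $p_d$. Its key for $\mathbf j\neq0$ is digit $j_i$ of $p_i$, followed by its key for the parent. We order keys lexicographically and identify a set of keys with the points that have them.

For each shape we partition the keys into intervals, called *cells*. Start from a list of consecutive pieces:

- For shape $0$, the pieces are the single keys. Each has $\chi$-mass at most $\rho2^{-b}\le1/K$.
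- For any other shape, the pieces are $0P_0,0P_1,\dots,1P_0,1P_1,\dots$, where $P_0,P_1,\dots$ are the cells of the parent.

Merge pieces from left to right, starting a new cell whenever the mass would exceed $1/K$. By induction every cell has mass at most $1/K$. Two consecutive cells have mass above $1/K$, so a shape has at most $2K+1$ cells. The cells depend only on $\chi$.

**Estimates on the Grid.** A *grid point* $y\in[0,1)^d$ has $b$ binary digits per coordinate. Consider the shapes $\mathbf j\in\{1,\dots,b\}^{d-1}$ for which digit $j_i$ of $y_i$ is 1 for all $i<d$. Let $C_{\mathbf j}(y)$ consist of the points $p$ with $p_d<y_d$ such that, for each $i<d$, $p_i$ first differs from $y_i$ at digit $j_i$. These sets partition $B(y)$.

Each $C_{\mathbf j}(y)$ is an interval $[k^-,k^+)$ of keys of shape $\mathbf j$. Let $i^\pm$ be the indices of the cells containing $k^\pm$. The cells strictly between them lie in $C_{\mathbf j}(y)$, and the rest of $C_{\mathbf j}(y)$ has mass at most $2/K$.

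Let $z_{\mathbf j}(i)$ be $\eta^{-1}Z(\text{cells }0,\dots,i-1)$, rounded to an adjacent integer. Round at random, independently and without bias. Put
$$\hat Z(y)=\eta\sum_{\mathbf j:\ i^+>i^-+1}\big(z_{\mathbf j}(i^+)-z_{\mathbf j}(i^-+1)\big).$$
Then
$$\hat Z(y)=Z(B(y))-Z(E(y))+\eta\,\Xi(y).\tag{2}$$
Here $E(y)$ is the disjoint union of the leftover parts. It does not depend on $D$, and $\chi(E(y))\le2b^{d-1}/K$. Given $D$, the term $\Xi(y)$ is a sum of at most $2b^{d-1}$ independent centered variables bounded by 1.

**Space on the Grid.** Each cell has $\mathbb E|Z|\le\sqrt{n/K}$. Changing one record changes the sum of $|Z|$ over the cells of a shape by at most 2. By McDiarmid's inequality, with probability $1-e^{-t}$ the sum of $|Z|$ over all cells of all shapes is $O(b^{d-1}\sqrt{nKt})$. The sequences $z_{\mathbf j}$ then have total length and variation $O(Kb^{d-1})$, for every rounding.

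To find $i^\pm$, we locate at most $2^d$ keys for every shape $\mathbf j$. They are the keys of $y$ after optionally zeroing digit $j_i$ of $y_i$, for each $i<d$ with $j_i\geq1$, and optionally zeroing $y_d$. Deleting the leading digit of such a key gives one of the keys located for the parent. For each value of that digit, the cell index is a nondecreasing function of the parent's cell index, of length and variation $O(K)$.

Thus every table is read $O(1)$ times. Apply Lemma A.1 to each table with $V\geq K$. Including the index arithmetic, the total is $O(Kb^{d-1}/\log K)$ gates. A gate is $O(1)$ ReLU units whose labels have $O(\log K)$ bits, so these gates take $O(Kb^{d-1})$ bits.

It remains to locate keys for shape $0$. Regard a key as an integer $u$, and let $\theta_1<\theta_2<\cdots$ be the cell boundaries. Then $\mathbf 1[u\ge\theta_i]=(u-\theta_i+1)_+-(u-\theta_i)_+$. Digit $s$ of the cell index, counted from the least significant, is the alternating sum of these indicators over the multiples $i$ of $2^s$. This takes $O(K)$ edges and $O(Kb)$ bits, which is within budget since $d\ge2$.

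**Real Inputs.** Let $\omega$ be the largest power of two with $(2d+1)\omega\le1$. Extract $b$ digits of $x\in[0,1]$ by repeating
$$\text{digit}\leftarrow\min\{1,(1+2^b(x-\tfrac12)/\omega)_+\},\qquad x\leftarrow2x-\text{digit}.$$
This takes $O(b^2)=O(Kb)$ bits. It is exact unless the fractional part of $2^bx$ lies in $(1-\omega,1)$, and $x=1$ yields all ones.

For a corner $x$, run the grid network on the $2d+1$ inputs $(x-s\omega2^{-b}(1,\dots,1))_+$ with $s=0,\dots,2d$, and take the median. Each coordinate spoils at most one $s$, so a majority of the copies are exact. The error at $x$ is therefore at most
$$\max_y|\hat Z(y)-Z(B(x))|,\tag{3}$$
where $y$ ranges over the $O(1)$ grid points with $\|x-y\|_\infty\le2^{1-b}$. Combine the corners and apply the factor $\eta$ at the end. The resulting network $\hat h$ has space $O(Kb^{d-1}+\log n)=O(m_tL^a+\log n)$.

**Error.** In (3), the symmetric difference of $B(x)$ and $B(y)$ has mass at most $2d/K$. We bound its contribution together with the error terms of (2).

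*1-norm.* For each fixed $x$, (F2) bounds the terms that involve the data by $C(\sqrt{tnb^{d-1}/K}+t)$ in $L_t$. By the inequalities of Minkowski and Markov, their integral over $\mathcal Q$ obeys the same bound with probability $1-e^{-t}$. Since $\mathbb E|\Xi(y)|\le Cb^{(d-1)/2}$, some rounding has integrated error at most $C\eta b^{(d-1)/2}$.

*$\infty$-norm.* Apply (F2) with $u=t+db$ to the $2^{db}$ sets $E(y)$, and (F3) to the differences between $B(x)$ and $B(y)$. With probability $1-2e^{-t}$, all these terms are at most $C(\sqrt{tnb^d/K}+t+b)$. By Hoeffding's inequality and a union bound, some rounding has $\max_y|\Xi(y)|\le Cb^{d/2}$.

In both cases the main error term is
$$C\sqrt{tn\,b^{a-d+1}/K}\le C\varepsilon n\sqrt{(\log C_1)^d/C_1}\le\varepsilon n/2$$
for large $C_1$. The other terms are at most $\varepsilon n/2$ for large $\varkappa$. The failure probability is at most $3e^{-t}\le\delta$. ∎

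### A.2 Proof of Theorem 3.6

We reduce the theorem to uniform data. Write points as $p=(p_1,p')$, and put $k=d-1$.

**Proposition A.2.** *Let $D$ consist of $n$ uniform points in $[0,1)^d$. Let $F_D(x)=\sum_pw(p')\mathbf 1[p<x]$, where $0<w_0\le w\le1$. For each $\delta>0$ there are $\theta,c_1,c_2,\ell_0>0$, depending only on $d,w_0,\delta$, with the following property. Suppose $\ell\ge\ell_0$ and $N=\lceil2^\ell\ell^{k-1}/\theta\rceil\le n$. Then there is an event $\mathcal E$ of probability at least $1-\delta$ such that, for every integrable $g$ on the cube,*
$$\mathbb P\Big(\mathcal E\ \text{ and }\ \|F_D-g\|\le c_1\sqrt{n\ell^{a-1}/N}\Big)\le e^{-c_2N\ell}.$$

*Proof of Theorem 3.6.* Write $\chi=\lambda\,\mathrm{Unif}(B_0)+(1-\lambda)\chi'$. Shrink the box $B_0$ so that its lower corner $x_0$ has positive coordinates. Except with probability $\delta/3$, at least $n'=\lceil\lambda n/2\rceil$ records come from the first component. Let $D'$ be the first $n'$ of them. Condition on the component labels and on all other records.

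For $0\le\mathbf c\le x_0$ and $x\in B_0$, the value $f_D(\mathbf c,x-\mathbf c)$ is $F_{D'}(x)$ plus a fixed function. Subtract this function from $g\in\mathcal N$, average over $\mathbf c$, and rescale $B_0$ to the cube. This gives a fixed $\tilde g$ with $\|F_{D'}-\tilde g\|\le C\|f_D-g\|$. The weights depend only on $p'$ and are bounded below.

Apply Proposition A.2 with $\delta/3$. Take the largest $\ell$ with $N\le n'$ and $C\varepsilon n\le c_1\sqrt{n'\ell^{a-1}/N}$. For large $m_0$ and $n_0$ we have $\ell\ge\ell_0$. By maximality, either $N=\Omega(n)$ or $N=\Omega(m\ell^{a-1})$. Hence $N\ell=\Omega(\min\{n\log n,R\})$. A union bound over $\mathcal N$ finishes the proof. ∎

The proposition needs a measure of how evenly a point set is spread. Put $J=\lfloor\ell/2\rfloor$ and $M=2^\ell\ell^{k-1}$. Fix a level $j<J$, and let $I$ range over the dyadic intervals of length $2^{-j}$. Define:

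- $\mathcal H$, the span of the indicators of the boxes $I\times Q$, where $Q\subseteq[0,1)^k$ is a dyadic box of volume at least $2^{j-\ell-k}$;
- $\mathcal R$, the set of boxes $I\times Q$ with $Q$ dyadic of volume exactly $2^{j-\ell}$.

Both $\dim\mathcal H$ and $|\mathcal R|$ are $\Theta(M)$, and each point lies in $O(\ell^{k-1})$ members of $\mathcal R$. The space $\mathcal H$ has an orthonormal basis of functions $2^{j/2}\mathbf 1_I$ times tensor Haar functions. Let $h(y)$ be the vector of their values at $y$, so that $|h(y)|^2=\dim\mathcal H$. For a finite set $Y$, define
$$\Phi_j(y)=M^{-1/2}\Big(h(y)h(y)^{\top},\ \big(2^\ell\mathbf 1_B(y)\big)_{B\in\mathcal R}\Big),\qquad \Gamma_j(Y)=\Big|\frac1{|Y|}\sum_{y\in Y}\Phi_j(y)-\int\Phi_j\Big|^2 .$$
Matrices carry the Frobenius norm. If $y_1\in I$, then $\Phi_j(y)=e_I\otimes\phi_j(y')$, where $e_I$ is a standard basis vector and $|\phi_j|^2\le CM$.

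The next two lemmas are proved in Sec. A.3.

**Lemma A.3 (Spectrum).** *There are $\Gamma_0,c_3>0$, depending only on $d$, such that the following holds for large $\ell$. Let $|X|=N$, $|D|=n$ and $\Gamma_j(X),\Gamma_j(D)\le\Gamma_0$. Let $A^j$ be the $X\times D$ zero-one matrix with a 1 exactly when $p'<x'$ and $x_1,p_1$ lie in the same $I$. Then $A^j$ has at least $c_3M$ singular values that are at least $\sqrt{Nn}\,2^{-\ell}$.*

**Lemma A.4 (Fresh Error).** *For each $\alpha>0$ there are $\gamma,c_4,c_5\in(0,1)$ such that the following holds for large $N$. Let $A\in\mathbb R^{N\times n}$ have at least $\alpha N$ singular values that are at least $\sigma$. Let $y\in\mathbb R^N$, and let $W$ be a subspace of dimension at most $\gamma N$. Then, for all sign vectors $\xi$ outside a set of uniform measure at most $e^{-c_4N}$, all $|\mu|\le c_5\sqrt N$ and all $z\in W$, more than $\gamma N$ coordinates of $y+\frac18A(\xi+\mu)-z$ exceed $c_5\sigma$ in absolute value.*

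*Proof of Proposition A.2.* We choose $\theta$ small in terms of $d$ and $\delta$. We then take $\gamma$ from Lemma A.4 with $\alpha=c_3\theta/2$, and finally choose $c_2$ and $c_1$.

Let $\mathcal E$ be the event that $\Gamma_j(D)\le\Gamma_0$ for all but $J/8$ levels. Since $\mathbb E\,\Gamma_j(D)\le CM/n\le C\theta$, we have $\mathbb P(\mathcal E)\ge1-\delta$ for small $\theta$.

Suppose that the event $\mathcal E\cap\{\|F_D-g\|\le\Delta\}$ has probability at least $e^{-S}$, where $S=c_2N\ell$. From now on $D$ has the law conditioned on this event. Put
$$e=F_D-g,\qquad \sigma=w_0\sqrt{Nn}\,2^{-\ell}\ \ge\ w_0\sqrt{n/N}\,\ell^{k-1}.$$
It suffices to prove $\Delta\ge c\sigma\sqrt J$ in the 1-norm and $\Delta\ge c\sigma J$ in the $\infty$-norm.

**Information in the Digits.** Write $p_1=\frac12+\sum_{i\ge1}2^{-i-1}\xi_{p,i}$ with $\xi_{p,i}=\pm1$, and let $\xi_i=(\xi_{p,i})_p$. Let $\mathcal F_i$ be generated by all the $p'$ and by $\xi_1,\dots,\xi_i$. Let $\iota_i$ be the expected relative entropy of the law of $\xi_i$ given $\mathcal F_{i-1}$, with respect to uniform signs. The chain rule gives $\sum_i\iota_i\le S$. Superadditivity over coordinates and Pinsker's inequality give $\mathbb E|\mathbb E[\xi_i\mid\mathcal F_{i-1}]|^2\le2\iota_i$. By Jensen's inequality, the vectors
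$$\mu_j=\mathbb E\Big[\sum_{i\ge1}2^{-i}\xi_{j+2+i}\ \Big|\ \mathcal F_{j+2}\Big]\qquad\text{satisfy}\qquad\sum_j\mathbb E|\mu_j|^2\le2S.\tag{4}$$

**The Queries.** We build a set $X$ of $N$ query points $x=(x_1,x')$. The parts $x'$ are independent, uniform and independent of $D$. The digits of $x_1$ are chosen in steps $j=0,\dots,J-1$.

Before step $j$, query $x$ has a dyadic interval $I_{x,j}$ of length $2^{-j}$. A sign $\zeta_{x,j+1}$ then selects its right or left half. The vector $\zeta_{j+1}$ will depend on the data only through $\mathcal F_{j+2}$. Let $\mathcal G_j$ be generated by $\mathcal F_{j+1}$, all the $x'$ and $\zeta_1,\dots,\zeta_j$.

Let $u_{x,j}$ be the average of $e(\cdot,x')$ over $I_{x,j}$. Then
$$u_{x,j+1}=u_{x,j}+\zeta_{x,j+1}H_{x,j},$$
where $2H_{x,j}$ is the average over the right half minus the average over the left half.

A record with $p'<x'$ and $p_1\in I_{x,j}$ contributes to $2H_{x,j}$ its weight times the tent function of $I_{x,j}$, of height 1, at $p_1$. Other records contribute nothing. The value of the tent function is
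$$\frac12-\frac14\,\xi_{p,j+1}\Big(\xi_{p,j+2}+\sum_{i\ge1}2^{-i}\xi_{p,j+2+i}\Big).$$
The queries so far depend on the data only through $\mathcal F_{j+1}$. Hence the vector $H_j=(H_{x,j})_x$ satisfies
$$\bar H_j:=\mathbb E[H_j\mid\mathcal G_j,\xi_{j+2}]=y_j+\tfrac18A_j(\xi_{j+2}+\mu_j).\tag{5}$$
Here $y_j$ and $A_j$ are $\mathcal G_j$-measurable, and $A_j$ is $A^j$ with column $p$ multiplied by $-w(p')\xi_{p,j+1}$.

**Keeping the Queries Spread.** For $i<j$ and a dyadic interval $I'$ of length $2^{-i}$, define a vector $v_j(I')$ indexed by the intervals of length $2^{-j}$. It equals $2^{i-j}$ on the right half of $I'$, $-2^{i-j}$ on the left half, and 0 elsewhere. Then $|v_j(I')|^2=2^{i-j}$, and
$$e_{I_{x,j}}=2^{-j}\mathbf 1+\sum_{i<j}\zeta_{x,i+1}\,v_j(I_{x,i}).$$
These vectors are orthogonal to $\mathbf 1$, and to each other for different $i$. Therefore
$$\Gamma_j(X)=2^{-j}\Big|\frac1N\sum_x\phi_j(x')-\int\phi_j\Big|^2+\sum_{i<j}q_{ij}(\zeta_{i+1}),\tag{6}$$
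where
$$q_{ij}(\zeta)=\Big|\frac1N\sum_x\zeta_x\,v_j(I_{x,i})\otimes\phi_j(x')\Big|^2 .$$
The quadratic form $q_{ij}$ is $\mathcal G_i$-measurable and has trace at most $C\theta2^{i-j}$. So $q_i=\sum_{i<j<J}2^{(j-i)/2}q_{ij}$ has trace at most $C\theta$. Let $W_i$ be spanned by its top $\lfloor\gamma N\rfloor$ eigenvectors.

At step $i$ we choose a vector $\psi_i\in[-1,1]^N\cap W_i^\perp$:

- in the 1-norm, $\psi_i=0$;
- in the $\infty$-norm, $\psi_i$ maximizes $\langle\psi_i,\bar H_i\rangle$.

Using fresh randomness, we draw the coordinates of $\zeta_{i+1}$ independently, with mean vector $\sqrt\gamma\,\psi_i$.

Since $\psi_i\perp W_i$, we have $q_i(\psi_i)\le\operatorname{tr}(q_i)/\gamma$. The conditional expectation of $q_i(\zeta_{i+1})$ is thus at most $\gamma q_i(\psi_i)+\operatorname{tr}(q_i)\le2\operatorname{tr}(q_i)$. The first term of (6) has expectation at most $C\theta$. Hence $\mathbb E\,\Gamma_j(X)\le C\theta$, with $C$ independent of $\gamma$. For small $\theta$,
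$$\mathbb P(\Gamma_j(X)>\Gamma_0)\le1/8.\tag{7}$$

**Most Steps Produce an Error.** Call step $j$ *successful* if, for every $z\in W_j$, more than $\gamma N$ coordinates of $\bar H_j-z$ exceed $c_5\sigma$ in absolute value. By (5) and Lemmas A.3 and A.4, a step can fail in only three ways.

1. $\Gamma_j(D)$ or $\Gamma_j(X)$ exceeds $\Gamma_0$. By the definition of $\mathcal E$ and (7), the expected number of such steps is at most $J/4$.
2. $|\mu_j|>c_5\sqrt N$. By (4), the expected number of such steps is at most $2S/(c_5^2N)$.
3. $\xi_{j+2}$ falls in a $\mathcal G_j$-measurable set of uniform measure at most $e^{-c_4N}$. Its law given $\mathcal G_j$ equals its law given $\mathcal F_{j+1}$. The inequality $P'(E)\ln(1/P(E))\le\mathrm{KL}(P'\|P)+1$ bounds the probability by $(\iota_{j+2}+1)/(c_4N)$. So the expected number of such steps is at most $(S+J)/(c_4N)$.

For small $c_2$ and large $\ell$, the expected number of successful steps is at least $J/2$.

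**The $\infty$-norm.** By duality, $\langle\psi_j,\bar H_j\rangle=\min_{z\in W_j}\|\bar H_j-z\|_1$. This is always nonnegative, and it is at least $c_5\gamma\sigma N$ at a successful step. Since $|u_{x,j}|\le\Delta$,
$$2N\Delta\ \ge\ \mathbb E\sum_x(u_{x,J}-u_{x,0})\ =\ \sqrt\gamma\sum_{j<J}\mathbb E\langle\psi_j,\bar H_j\rangle\ \ge\ \tfrac12c_5\gamma^{3/2}\sigma NJ .$$
Hence $\Delta\ge c\sigma J$.

**The 1-norm.** Here all digits of the queries are fair. Continue them indefinitely, so that each $x$ is uniform and independent of $D$. Consider the conditional expectations of $e(x)$ along the filtration
$$\mathcal G_0\subset\sigma(\mathcal G_0,\xi_2)\subset\mathcal G_1\subset\sigma(\mathcal G_1,\xi_3)\subset\cdots.$$
They form a martingale bounded by $\Delta$ in $L_1$. Its differences include $\zeta_{x,j+1}\bar H_{x,j}$ for every $j<J$.

Taking $z=0$ in the definition of success, the expected fraction of pairs $(x,j)$ with $|\bar H_{x,j}|>c_5\sigma$ is at least $\gamma/2$. So for some query, with probability at least $\gamma/4$, at least $\gamma J/4$ of these differences exceed $c_5\sigma$ in absolute value. By (F5),
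$$\frac\gamma4\le\frac{3\Delta}{c_5\sigma\sqrt{\gamma J/4}},$$
and hence $\Delta\ge c\sigma\sqrt J$. ∎

### A.3 Proofs of Technical Lemmas

#### A.3.1 Proof of Lookup Lemma A.1

The sequence is a difference of two nonnegative nondecreasing sequences bounded by $V$, so assume it is of that kind. Put $z_{-1}=0$. For each $i$, write $z_i-z_{i-1}$ ones followed by a zero. The resulting string has length $O(V)$, and $z_i$ is the number of ones before its $(i+1)$-th zero.

Cut the string into $O(\sqrt V)$ blocks of $\lceil\sqrt V\rceil$ bits. Hard-wire the numbers of zeros and ones before each block. Comparisons with $i$ find the block containing the required zero, using $O(\sqrt V\log V)$ gates.

Each bit of that block is a Boolean function of its address, which has $\frac12\log V+O(1)$ bits. By (F1), fetching the block costs $O(\sqrt V\cdot\sqrt V/\log V)$ gates. Scanning it with counters costs another $O(\sqrt V\log V)$. ∎

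#### A.3.2 Proof of Spectrum Lemma A.3

Write $s_i$ for the $i$-th largest singular value. Let $\mathcal A(x,p)$ be the zero-one kernel that defines $A^j$, acting on $L_2([0,1)^d)$.

The kernel $\mathbf 1[p<x]$ on $[0,1]$ has singular values $1/(\pi(i-\frac12))$. So $\mathcal A$ has singular values $2^{-j}\prod_{l=1}^k(\pi(i_l-\frac12))^{-1}$, each repeated $2^j$ times. Let $U$ be a large constant. There are $\Omega(T\log^{k-1}T)$ tuples with $\prod_l i_l\le T$, and we take $T=2^{\ell-j}/U$. For large $\ell$ this gives
$$s_{5r}(\mathcal A)\ge\pi^{-k}U2^{-\ell},\qquad r=\lfloor c_0M/U\rfloor,$$
where $c_0$ depends only on $d$. Put $\Gamma_0=c_0/(8U)$.

Split $\mathcal A=\mathcal A_1+\mathcal A_2$, where $\mathcal A_2$ keeps the pairs lying in a common member of $\mathcal R$. Let $A_1,A_2$ be the corresponding $X\times D$ matrices, divided by $\sqrt{Nn}$.

*The fine part.* For $Y\in\{X,D\}$, the second component of $\Phi_j$ gives $\sum_{B\in\mathcal R}(|Y\cap B|/|Y|)^2\le CM4^{-\ell}$. By Cauchy–Schwarz, $\|A_2\|_F^2\le CM4^{-\ell}$. The squared Hilbert–Schmidt norm of $\mathcal A_2$ is at most $|\mathcal R|4^{-\ell}$. Therefore
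$$s_r(A_2),\ s_r(\mathcal A_2)\le C\sqrt U\,2^{-\ell}.$$

*The coarse part.* Consider the smallest dyadic box containing both $p'$ and $x'$. This shows that
$$\mathcal A_1(x,p)=\sum_I\ \sum_{\operatorname{vol}Q>2^{j-\ell}}\mathbf 1_{I\times Q^+}(x)\,\mathbf 1_{I\times Q^-}(p),$$
where $Q^+$ and $Q^-$ are the products of the upper and of the lower halves of the sides of $Q$. These indicators lie in $\mathcal H$. So $\mathcal A_1(x,p)=h(x)^\top\Theta\,h(p)$ for a matrix $\Theta$ with the same nonzero singular values as $\mathcal A_1$.

Let $G_Y=|Y|^{-1}\sum_yh(y)h(y)^\top$. Then $A_1$ has the same nonzero singular values as $G_X^{1/2}\Theta G_D^{1/2}$. The first component of $\Phi_j$ gives $\|G_Y-\mathrm{Id}\|_F^2\le M\Gamma_0$. So each $G_Y$ has at most $4M\Gamma_0\le r$ eigenvalues below $1/2$. Raising these to $1/2$ changes the product by a matrix of rank at most $2r$. Hence $s_{2r}(A_1)\ge\frac12s_{4r}(\mathcal A_1)$.

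Two applications of Weyl's inequality now give
$$\frac{s_r(A^j)}{\sqrt{Nn}}\ \ge\ \tfrac12\big(s_{5r}(\mathcal A)-s_r(\mathcal A_2)\big)-s_r(A_2)\ \ge\ \big(\tfrac12\pi^{-k}U-C\sqrt U\big)2^{-\ell}.$$
This is at least $2^{-\ell}$ for large $U$. ∎

#### A.3.3 Proof of Fresh Error Lemma A.4

Let $\gamma\le\alpha/4$ and $c_5=\frac1{20}\sqrt{\alpha/2}$. Fix a set $T$ of $\lfloor\gamma N\rfloor$ coordinates. Within the span of the left singular vectors of $A$ with singular value at least $\sigma$, let $V_T$ consist of the vectors that are orthogonal to $W$ and vanish on $T$. On $V_T$ we have $|A^\top v|\ge\sigma|v|$. So $A^\top V_T$ has dimension at least $\alpha N/2$.

Let $\Pi_T$ be the orthogonal projection onto $A^\top V_T$. Let $y_T\in A^\top V_T$ represent the linear functional $A^\top v\mapsto-8\langle v,y\rangle$.

Suppose that, for some $z\in W$ and $|\mu|\le c_5\sqrt N$, all coordinates of $y+\frac18A(\xi+\mu)-z$ outside $T$ are at most $c_5\sigma$ in absolute value. For every $v\in V_T$,
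$$|\langle A^\top v,\ \xi+\mu-y_T\rangle|=8\,\big|\langle v,\ y+\tfrac18A(\xi+\mu)-z\rangle\big|\le8c_5\sigma\sqrt N\,|v|\le8c_5\sqrt N\,|A^\top v| .$$
Hence $|\Pi_T\xi-y_T|\le9c_5\sqrt N<\frac12\sqrt{\alpha N/2}$. This condition involves neither $z$ nor $\mu$, and by (F4) it has probability at most $2e^{-c\alpha N}$. For small $\gamma$, a union bound over the $\binom N{\lfloor\gamma N\rfloor}$ sets $T$ gives measure at most $e^{-c_4N}$. ∎
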